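# Worst-case convergence of the tridiagonal QR algorithm with Rayleigh and mixed shifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how slowly Rayleigh steps can reduce the last subdiagonal entry $\beta_{n-1}$ of a symmetric tridiagonal matrix $T$ while $\beta_{n-2}$ stays above a threshold. Arithmetic is exact. Wang's mixed strategy takes the Rayleigh shift when $\theta\beta_{n-2}\ge\beta_{n-1}$ and Wilkinson's shift otherwise. Its worst-case convergence factor, over matrices of all orders, is shown to be exactly $\theta/\sqrt{1+\theta^2}$ for $\theta\ge1.0865$, and strictly larger than this for $\theta<1/\sqrt2$. With the Rayleigh shift alone, one of the last two subdiagonal entries falls to $1/L$ times the initial $\beta_{n-1}$ within $\lceil L^2\rceil-1$ steps, and this count is attained when the order is large enough. Over matrices of order at most $n$, where $n\ge4$, the worst count is of order $\min\{nL,L^2\}$ for large $L$. If any subdiagonal entry below $\varepsilon\|T\|$ is accepted, the worst count for small $\varepsilon$ is of order $\min\{\sqrt n/\varepsilon,1/\varepsilon^2\}$, up to a factor $\sqrt{\log(1/\varepsilon)}$.

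*AMS classification:* 65F15; 15A18

*Keywords:* QR algorithm; Rayleigh shift; Mixed shift; Worst-case convergence

## 1. Introduction

Let $T$ be a real symmetric tridiagonal matrix of order $n\ge3$, with diagonal entries $\alpha_1,\dots,\alpha_n$ and positive subdiagonal entries $\beta_1,\dots,\beta_{n-1}$. A QR step with real shift $\lambda$ is
$$T-\lambda I=QR,\qquad \hat T=RQ+\lambda I=Q^TTQ, \tag{1.1}$$
where $Q$ is orthogonal and $R$ is upper triangular with nonnegative diagonal. Repeating the step in exact arithmetic gives iterates $T^{(0)}=T,T^{(1)},\dots$. We abbreviate
$$a:=\alpha_n,\qquad \delta:=\alpha_{n-1}-\alpha_n,\qquad b:=\beta_{n-1},\qquad h:=\beta_{n-2}.$$
A hat refers to $\hat T$, and a subscript $k$ to $T^{(k)}$ or to the step taken from it. If a shift is an eigenvalue, then $\hat b=0$; we stop and take all later residuals $b_k$ to be zero. Such a step is harmless for our upper bounds, so in the lemmas the shift is not an eigenvalue.

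Three strategies concern us.

1. **Rayleigh shift (R-shift):** $\lambda=a$.
   - The residual $b_k$ decreases, and either $b_k\to0$ or $h_k\to0$ [10,13].
2. **Wilkinson shift (W-shift):** $\lambda$ satisfies $(a-\lambda)(a+\delta-\lambda)=b^2$ and $|a-\lambda|\le b$.
   - Always $b_k\to0$ [13], with a geometric factor independent of $T$ [3,5,12].
3. **Mixed shift with parameter $\theta>0$:** the R-shift if $\theta h\ge b$, and the W-shift otherwise.
   - Always $b_k\to0$, ultimately at a cubic rate [12].

The mixed shift is due to Jiang and Zhang [6] for $\theta=1/\sqrt2$ and to Wang [12] in general. Wang obtained a uniform geometric bound when $\theta<3\sqrt3/2$, with a factor that is never below $0.83$. He also explained why stagnation of the R-shift is unstable. Leite, Saldanha and Tomei [9] later analyzed general shift strategies near deflation, for a fixed spectrum. We know of no bound for the R-shift that is uniform in $T$, and the survey of decoupling times in [1, Section 1] records none.

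The mixed rule treats a large $h$ as evidence that Rayleigh steps are making progress. This raises a quantitative question: *how slowly can Rayleigh steps reduce $b$ while $h$ stays above a threshold?*

For the relative threshold $b/\theta$, the answer gives the exact worst-case factor $\theta/\sqrt{1+\theta^2}$ of the mixed shift for all
$$\theta\ge\theta_0:=\Big(\frac{1+\sqrt{37}}6\Big)^{1/2}=1.0864\ldots$$
(Theorem 3.3). In particular, the restriction $\theta<3\sqrt3/2$ can be dropped. The formula fails for $\theta<1/\sqrt2$, and we do not settle the range $1/\sqrt2\le\theta<\theta_0$.

For an absolute threshold, the answer is the worst-case time that the R-shift needs to split off a trailing block of order one or two. Theorem 3.1 finds it exactly when the order is unrestricted, and up to absolute constants when the order is bounded. Theorem 3.2 finds the time to split at an arbitrary position, up to the square root of a logarithm.

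The slow matrices are built from classical weights. With one exception they can be taken to have constant diagonal, like the example in [12, Remark 3.1]. The upper bounds show that a moving shift can do little worse.

## 2. Basic relations

### 2.1. The last column of $Q$

Let $\sigma_j$ be the subdiagonal entries of the Hessenberg matrix $Q$, and $\rho_j$ the diagonal entries of $R$. By (1.1), $\beta_j=\sigma_j\rho_j$ and $\hat\beta_j=\sigma_j\rho_{j+1}$. Put $r:=\rho_n$, $s:=\sigma_{n-1}$ and $s':=\sigma_{n-2}$.

As in [12, Section 2.1], we use the Schur parameterization of $Q$ [4]. It shows that the last three entries of $v:=Qe_n$ have the form
$$v_n=c,\qquad v_{n-1}=sc',\qquad v_{n-2}=ss'c'',$$
where $c^2+s^2=c'^2+s'^2=1$ and $|c''|\le1$. Symmetry gives $(T-\lambda I)v=R^Te_n=re_n$. Consequently
$$\hat a=\lambda+rc,\qquad \hat b=rs,\qquad \hat h=bs'/s, \tag{2.1}$$
and the last two rows of $(T-\lambda I)v=re_n$ read
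$$(a-\lambda)c+bsc'=r, \tag{2.2}$$
$$bc+(a+\delta-\lambda)sc'+hss'c''=0. \tag{2.3}$$
The unit vectors $x_k:=Q^{(0)}\cdots Q^{(k-1)}e_n$ perform inverse iteration with the shifts $\lambda_k$:
$$(T-\lambda_kI)x_{k+1}=r_kx_k. \tag{2.4}$$

### 2.2. Spectral measures

The spectral measure $\mu_T$ gives each eigenvalue $y$ a mass equal to the squared last entry of its unit eigenvector. It is classical that $T\mapsto\mu_T$ is a bijection onto the probability measures with $n$ atoms. The mean of $\mu_T$ is $a$, and its central moments of orders two, three and four are
$$b^2,\qquad b^2\delta,\qquad b^2(b^2+\delta^2+h^2). \tag{2.5}$$
The measure is symmetric about $0$ exactly when $T$ has zero diagonal. From (2.4) we obtain the familiar relation (cf. [7])
$$\mu_{\hat T}=r^2(y-\lambda)^{-2}\mu_T. \tag{2.6}$$

**Lemma 2.1.** *Let $\nu$ be a probability measure on $\mathbb R$ with infinite support and finite moments, and let $\lambda_0,\dots,\lambda_{K-1}$ be real. For $0\le k\le K$, let $\mu_k$ be the probability measure proportional to $\prod_{j=k}^{K-1}(y-\lambda_j)^2\,\nu$. For each $n\ge K+3$ there is a $T$ of order $n$ such that, with these shifts, $\mu_{T^{(k)}}$ and $\mu_k$ have the same first four moments for $0\le k\le K$.*

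**Proof.** Take the Jacobi matrix of order $n$ of $\nu$, written from the bottom upward. Whatever value its $(1,1)$ entry is given, its spectral measure $\nu_n$ has the moments of $\nu$ through degree $2n-2\ge2K+4$.

The characteristic polynomial at $\lambda_j$ is an affine function of that entry. This function is not identically zero, because consecutive orthogonal polynomials have no common zero. We may therefore choose the entry so that no $\lambda_j$ is an eigenvalue. Take $\mu_T$ proportional to $\prod_{j=0}^{K-1}(y-\lambda_j)^2\nu_n$ and apply (2.6). $\square$

## 3. Worst-case convergence of the QR iteration

### 3.1. With the Rayleigh shift

The formula for $\hat b$ in the first lemma is that of [12, Lemma 3.1]. Part (c) will govern both kinds of threshold.

**Lemma 3.1.** *For an R-step put $u:=|c|/s$. Then $c'>0$, and*

(a) $\hat b=bs^2c'$, $\quad|\hat a-a|=u\hat b$, $\quad(\hat a-a)^2+\hat b^2=r^2\le b^2$, $\quad|\hat\delta|=u(3+u^2)\hat b$;

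(b) $b^2=s^{-4}\hat b^2+s^2\hat h^2$;

(c) $b^2\ge\hat b^2+\min\{\hat h^2,2\hat b^2\}$.

**Proof.** Equation (2.2) becomes $r=bsc'$. With (2.1), this gives $c'>0$ and the first three relations in (a).

By (2.6), the third moment of $\mu_{\hat T}$ about $a$ is $r^2\int(y-a)\,d\mu_T=0$. Writing $d=\hat a-a$ and using (2.5), we get $d^3+3d\hat b^2+\hat b^2\hat\delta=0$. This gives the fourth relation.

Part (b) is the identity $c'^2+s'^2=1$. For (c), let $M$ denote the minimum. Since $s^{-4}-1\ge2(1-s^2)$, part (b) yields
$$b^2-\hat b^2\ge2(1-s^2)\hat b^2+s^2\hat h^2\ge M.\qquad\square$$

In particular,
$$b_{k-1}^2-b_k^2>\varepsilon^2\qquad\text{whenever } b_k>\varepsilon\text{ and }h_k>\varepsilon. \tag{3.1}$$

To bring in the order of $T$, we examine periods in which the residual changes little. Call the indices $i,\dots,j$ a *stretch* if $b_j\ge\frac89b_i>0$, and write $B:=b_i$. Any initial segment of the iteration with positive residuals can be cut, from left to right, into stretches of maximal length. Their values of $B$ satisfy
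$$\sum B\le b_0\sum_{l\ge0}(8/9)^l=9b_0. \tag{3.2}$$

**Lemma 3.2.** *In a stretch $i,\dots,j$ of R-steps, $s_k^2\ge\frac89$ and $\frac89B\le r_k\le B$ for $i\le k<j$. The shifts $a_i,\dots,a_{j-1}$ lie in a closed interval $J$ of length at most $\frac25B$.*

**Proof.** For $i\le k<j$ we have $s_k^2c_k'=b_{k+1}/b_k\ge\frac89$. Thus $s_k^2\ge\frac89$, $c'_k\ge\frac89$ and $u_k^2\le\frac18$. Also $b_{k+1}\le r_k\le b_k$.

Equation (2.3) gives $c_k'|\delta_k|\le b_ku_k+h_ks_k'$. For $i<k<j$ we have $|\delta_k|\ge3u_{k-1}b_k$ and $s_k'\le h_{k+1}/b_k$, so
$$\tfrac83u_{k-1}\le u_k+h_kh_{k+1}/b_j^2.$$
Lemma 3.1(b) gives $\sum_{k=i+1}^jh_k^2\le\frac98(B^2-b_j^2)$. Summing the last display, we find
$$\frac53\sum_{k=i}^{j-2}u_k\le u_{j-1}+\frac98\Big(\frac{B^2}{b_j^2}-1\Big)\le\frac1{\sqrt8}+\frac98\cdot\frac{17}{64}<\frac23 .$$
Since $|a_{k+1}-a_k|\le u_kB$, the assertion follows. $\square$

For $L>1$, let $N(n,L)$ be the largest number of R-steps needed to reach $\min\{b_k,h_k\}\le\varepsilon$, over all $T$ of order at most $n$ and all $\varepsilon\ge b_0/L$.

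**Theorem 3.1.** *Let $n\ge3$ and $L>1$.*

(a) *$N(n,L)\le\lceil L^2\rceil-1$, with equality if $n\ge\lceil L^2\rceil+1$.*

(b) *$N(n,L)\le63\,nL$.*

(c) *If $n\ge4$ and $L\ge34$, then $N(n,L)\ge\frac1{900}\min\{nL,L^2\}$.*

**Proof.** For the upper bounds, suppose that $N\ge1$ and that $b_k,h_k>\varepsilon$ for $0\le k<N$.

(a) By (3.1), $b_0^2\ge b_{N-1}^2+(N-1)\varepsilon^2>N\varepsilon^2$. Hence $N<L^2$.

For equality, let $N=\lceil L^2\rceil-1$. Apply Lemma 2.1 with $K=N-1$, zero shifts, and the generalized Hermite weight $d\nu=|y|e^{-y^2}dy$ [2]. Each $\mu_k$ is symmetric, so zero is the R-shift. The second and fourth moments of $\mu_k$ are $N-k$ and $(N-k)(N-k+1)$. By (2.5),
$$b_k^2=N-k,\qquad h_k^2=1\qquad(0\le k<N).$$
Both entries exceed $\varepsilon:=b_0/L=\sqrt N/L<1$.

(b) We may assume that $T$ has order $n$. By (3.2), it suffices to show that a stretch $i,\dots,j$ with $j<N$ has at most $7nB/\varepsilon$ indices. We may assume $j\ge i+2$. For $i<k<j$, let $W_k$ be the volume of the parallelepiped spanned by $x_{k-1},x_k,x_{k+1}$. We bound each $W_k$ from below and their sum from above.

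In the orthonormal basis in which $T$ becomes $T^{(k)}$, these vectors are $s_{k-1}e_{n-1}+c_{k-1}e_n$, $e_n$ and $Q^{(k)}e_n$. The first $n-2$ entries of the last one have norm $s_ks'_k$. Therefore
$$W_k=s_{k-1}s_ks_k'=s_{k-1}s_k^2\,\frac{h_{k+1}}{b_k}>\Big(\frac89\Big)^{3/2}\frac\varepsilon B. \tag{3.3}$$

Split $x_k=x_k^-+x_k^0+x_k^+$ according to the eigenvalues of $T$ to the left of $J$, in $J$, and to the right of $J$. By (2.4), step $k$ multiplies the coordinate belonging to $y$ by $r_k/(y-a_k)$. For $y\in J$ this factor exceeds $2$ in modulus, by Lemma 3.2. Hence
$$\sum_{k=i}^j\|x_k^0\|\le2. \tag{3.4}$$

Let $z_k^\pm$ be the vector of moduli of the eigenvector coordinates of $x_k^\pm/\|x_k^\pm\|$, listed by increasing distance of the eigenvalue from $J$. A side without eigenvalues is omitted. The ratios $z^\pm_{k+1,l}/z^\pm_{k,l}$ decrease with $l$, wherever $a_k$ lies in $J$. By (A.1) in Appendix A,
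$$\sum_\pm\sum_{k=i}^{j-1}\|z_{k+1}^\pm-z_k^\pm\|\le\frac{\pi n}2. \tag{3.5}$$

Let $S_k=\operatorname{span}\{x_k^-,x_k^+\}$. On each side of $J$, the relative signs of the coordinates do not change during the stretch. Thus, for $l=k-1,k,k+1$,
$$\operatorname{dist}(x_l,S_k)\le\|x_l^0\|+\sum_\pm\|z_l^\pm-z_k^\pm\|.$$
Replace the three vectors, one at a time, by their projections on $S_k$. Each replacement changes the volume by at most the corresponding distance, and the final volume is zero. So $W_k$ is at most the sum of the three distances. Now (3.4) and (3.5) give $\sum_kW_k\le6+\pi n$. Comparison with (3.3), using $n\ge3$ and $B>\varepsilon$, yields
$$j-i+1\le2+(9/8)^{3/2}(6+\pi n)B/\varepsilon\le7nB/\varepsilon.$$

(c) Put $\eta=17/L$ and $m=\lfloor\min\{n/2,L/17\}\rfloor\ge2$. Let $T$ have the eigenvalues $\pm e^{-l\eta/2}$, $0\le l<m$, with masses proportional to $e^{-l^2/2}$. All R-shifts are zero. After $k$ steps, $Y:=y^2$ takes the value $e^{-l\eta}\in[e^{-1},1]$ with probability proportional to $e^{-(l-k\eta)^2/2}$.

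If $k\eta\le m-1$, two consecutive indices $l$ lie within distance $1$ of $k\eta$. Each has probability at least $e^{-1/2}/(1+\sqrt{2\pi})>\frac16$, and their values of $Y$ differ by at least $\eta/e$. Hence $\operatorname{Var}Y\ge(\eta/(6e))^2$. By (2.5), $b_k^2$ is the mean of $Y$ and $b_k^2h_k^2=\operatorname{Var}Y$. Therefore
$$e^{-1/2}\le b_k\le1,\qquad h_k\ge\frac\eta{6e}>\frac1L\qquad\Big(0\le k\le\frac{m-1}\eta\Big). \tag{3.6}$$
Take $\varepsilon=1/L$. Since $m-1\ge\frac13\min\{n/2,L/17\}$, more than $\min\{nL/102,L^2/867\}$ steps are needed. $\square$

A program may test every subdiagonal entry, and this changes the dependence on $n$. Let $D(n,\varepsilon)$ be the largest number of R-steps needed before some subdiagonal entry is at most $\varepsilon\|T\|_2$, over all $T$ of order at most $n$. This is the worst case of the decoupling time of [1].

**Theorem 3.2.** *There are absolute constants $C_1,C_2>0$ such that, for $n\ge4$ and $0<\varepsilon\le\frac1{16}$,*
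$$C_1\min\Big\{\frac{\sqrt n}\varepsilon,\frac1{\varepsilon^2}\Big\}\le D(n,\varepsilon)\le\min\Big\{C_2\frac{\sqrt{n\log(1/\varepsilon)}}\varepsilon,\ \frac{63n}\varepsilon,\ \frac1{\varepsilon^2}\Big\}.$$

**Proof.** *Upper bound.* Scale so that $\|T\|_2=1$. Since $b_0\le1$, the last two bounds follow from Theorem 3.1.

For the first, we may assume that $T$ has order $n$. Put $\Lambda=n\log(3/\varepsilon)$. Consider a stretch $i,\dots,j$ in which all subdiagonal entries exceed $\varepsilon$, and let $K=j-i$. By (3.2) and $B>\varepsilon$, it suffices to prove
$$K^2=O(\Lambda B^2/\varepsilon^2) \tag{3.7}$$
with an absolute constant. By (3.1), $K\le B^2/\varepsilon^2$, which settles the case $K<2\Lambda$. Assume $K\ge2\Lambda$.

For a unit eigenvector $z$ of $T^{(k)}$, $i\le k\le j$, the three-term recurrence gives $|z_{n-l}|\le(3/\varepsilon)^l|z_n|$. So $e^{-\Lambda}\le|z_n|\le1$. These last entries are the coordinates of $x_k$ along the eigenvectors of $T$. Hence (2.4) gives, for every eigenvalue $y$,
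$$\Big|\sum_{k=i}^{j-1}\log\frac{|y-a_k|}{r_k}\Big|\le\Lambda. \tag{3.8}$$
By Lemma 3.2, the geometric mean of the numbers $|y-a_k|$ lies between $B/2$ and $2B$. It follows that $y\notin J$ and that $|y-a_k|<3B$ for $i\le k<j$. If two eigenvalues $y,y'$ lie on the same side of $J$, subtracting their sums in (3.8) gives
$$K\,\frac{|y-y'|}{3B}\le2\Lambda .$$
Thus the spectrum consists of two clusters, each of width at most $6B\Lambda/K$.

Write the extreme eigenvalues as $y_0\pm G$. They lie on opposite sides of $J$, and $2G<6B$. The matrix $G^2I-(T^{(k)}-y_0I)^2$ is therefore positive semidefinite, with norm at most
$$\omega:=36B^2\Lambda/K\le18B^2.$$
Its $(n,n)$ entry is $G^2-(a_k-y_0)^2-b_k^2$, and its $(n,n-1)$ entry is $-b_k\,(2(a_k-y_0)+\delta_k)$. Hence, for $i\le k\le j$,
$$b_i^2\le G^2\le b_k^2+(a_k-y_0)^2+\omega,\qquad 2|a_k-y_0|\le|\delta_k|+\omega/b_k. \tag{3.9}$$

Choose $k$ with $i+K/2\le k\le j$ and $b_{k-1}^2-b_k^2\le2B^2/K$. This is possible because these differences sum to at most $B^2$. By Lemma 3.1(a) and $u_{k-1}^2\le\frac18$,
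$$\delta_k^2\le16(a_k-a_{k-1})^2\le32B^2/K.$$
Since $b_k\ge\frac89B$, relations (3.1) and (3.9) give
$$K\varepsilon^2/2\le b_i^2-b_k^2\le\omega+\tfrac12\delta_k^2+\tfrac12\omega^2/b_k^2=O(B^2\Lambda/K).$$
This is (3.7).

*Lower bound.* Let $T$ have zero diagonal and order $2m$. All R-shifts are then zero. Write
$$F_l=\beta_{2m-2l+1}^2\quad(1\le l\le m),\qquad E_l=\beta_{2m-2l}^2\quad(1\le l<m),\qquad E_0=E_m=0.$$
The Gram–Schmidt process gives $Qe_p=e_{p+1}$ for odd $p$. Thus $(\hat T^2)_{pp'}=(T^2)_{p+1,p'+1}$ for odd $p,p'$, that is,
$$\hat F_l+\hat E_l=F_l+E_{l-1},\qquad \hat E_l\hat F_{l+1}=E_lF_l. \tag{3.10}$$
These are Rutishauser's qd rules [11]. They determine $\hat T$, starting from $l=m$.

With $[p]:=\cosh p\eta$, a solution is
$$F_l^{(k)}=\frac{[l-k]\,[l-k+m]}{[2l-k-1]\,[2l-k]},\qquad E_l^{(k)}=\frac{\sinh l\eta\,\sinh(m-l)\eta}{[2l-k]\,[2l-k+1]}. \tag{3.11}$$
This is a rescaled qd table of the $q$-Krawtchouk weight [8], and it is verified in Appendix A. Choose
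$$m-1=\big\lfloor\min\{n/2-1,\ (16\varepsilon)^{-2}\}\big\rfloor\ge1,\qquad \eta=4\varepsilon/\sqrt{m-1}.$$
Then $m\eta\le\frac12$. For $0\le k\le1/\eta$, every bracket that occurs in a subdiagonal entry lies in $[1,\cosh1]$. So every subdiagonal entry is at least $4\varepsilon/\cosh1>2.5\,\varepsilon$, while $\|T\|_2\le\cosh1+\sinh\frac12<2.1$. Therefore
$$D(n,\varepsilon)>\frac1\eta=\frac{\sqrt{m-1}}{4\varepsilon},$$
which is the required bound. $\square$

**Remark 3.1.** As $\varepsilon\to0$, the worst-case decoupling time of the R-shift is thus $\Theta(1/\varepsilon)$ for each fixed $n\ge4$, and $\Theta(1/\varepsilon^2)$ when the order is unrestricted. We do not know whether a logarithmic factor is needed in the intermediate range.

### 3.2. With the Wilkinson shift

For the mixed strategy we need one estimate for a W-step. It combines the two expressions for $r$ used in [12, Section 3.2].

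**Lemma 3.3.** *A W-step satisfies*
$$\frac1{\hat b^2}\ge\frac1{h^2}+\frac2{3b^2}.$$

**Proof.** Put $t=(a-\lambda)/b$, so that $0<|t|\le1$ and $a+\delta-\lambda=b/t$. Equation (2.2), and (2.3) multiplied by $t$, give
$$r=b(tc+sc')=-t\,h\,ss'c''.$$
Hence $\hat b/h\le s^2s'$ and $\hat b/b\le s|c|+s^2|c'|$. For real $p,z$ we have $\frac23(p+z)^2\le2p^2+z^2$, the difference being $\frac13(2p-z)^2$. Therefore
$$\frac{\hat b^2}{h^2}+\frac{2\hat b^2}{3b^2}\le s^4s'^2+2s^2c^2+s^4c'^2=1-c^4\le1.\qquad\square$$

### 3.3. With the mixed shift

Define the worst-case convergence factor
$$\kappa(\theta):=\lim_{K\to\infty}\Big(\sup_T\frac{b_K}{b_0}\Big)^{1/K},$$
where $T$ ranges over matrices of all orders. The suprema are finite by Lemmas 3.1 and 3.3, and they are submultiplicative in $K$, so the limit exists. Each individual matrix ultimately converges cubically; $\kappa(\theta)$ measures the rate that can be guaranteed without knowing the matrix. Put
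$$q_\theta:=\frac\theta{\sqrt{1+\theta^2}},\qquad V:=\big(b^2+\min\{h^2,b^2/\theta^2\}\big)^{1/2}.$$

**Theorem 3.3.** *Let the mixed shift with parameter $\theta>0$ be used.*

(a) *For every $K\ge1$ and $n\ge K+3$, there is a $T$ of order $n$ with $b_k=q_\theta^kb_0$ for $0\le k\le K$.*

(b) *If $\theta\ge\theta_0$, every step satisfies $\hat V\le q_\theta V$. Hence $b_k\le q_\theta^{k-1}b_0$ for every $T$ and $k$, and*
$$\kappa(\theta)=\frac{\theta}{\sqrt{1+\theta^2}}.$$

(c) *If $\theta<1/\sqrt2$, then $\kappa(\theta)>q_\theta$.*

**Proof.** (a) Let $g=1+\theta^{-2}=q_\theta^{-2}$. Let $\nu$ be the symmetric probability measure under which $\log y^2$ is normal with mean $0$ and variance $\log g$. This is a symmetrized Stieltjes–Wigert weight [2], and $\int y^{2j}d\nu=g^{j^2/2}$. Lemma 2.1 with zero shifts, together with (2.5), gives
$$a_k=0,\qquad b_k^2=g^{K-k+1/2},\qquad h_k^2=(g-1)b_k^2=b_k^2/\theta^2 .$$
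The mixed rule therefore selects the R-shift, which is zero, at each of these steps.

(b) At an R-step, $V=b/q_\theta$. Since $\theta^{-2}\le2$, Lemma 3.1(c) gives $\hat V\le b=q_\theta V$.

At a W-step, $\xi:=h^2/b^2<\theta^{-2}<1$ and $V^2=b^2(1+\xi)$. Always $\hat V^2\le(1+\theta^{-2})\hat b^2$. By Lemma 3.3,
$$\frac{\hat V^2}{V^2}\le(1+\theta^{-2})\,\frac\xi{(1+\xi)(1+\frac23\xi)}.$$
The last fraction increases on $(0,1]$, since its reciprocal is $\xi^{-1}+\frac53+\frac23\xi$. Replacing $\xi$ by $\theta^{-2}$ gives
$$\frac{\hat V^2}{V^2}\le\frac1{\theta^2+\frac23}.$$
The right side is at most $q_\theta^2$ exactly when $3\theta^4-\theta^2-3\ge0$, that is, when $\theta\ge\theta_0$.

Finally, $b_k\le V_k\le q_\theta^kV_0\le q_\theta^{k-1}b_0$. Together with (a), this determines $\kappa(\theta)$.

(c) We break the symmetry of the example in (a). For small $d>0$, put $w=1-d^2$ and define $q\in(0,1)$ by
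$$q^{-2}=w^{-2}+w\theta^{-2}. \tag{3.12}$$
At $w=1$ the right side equals $q_\theta^{-2}$ and has derivative $\theta^{-2}-2>0$. Thus $q>q_\theta$ for small $d$, and $q\to q_\theta$ as $d\to0$.

Let $f(y)=qy+d$. Its fixed point is $y_*=d/(1-q)$, and we take $d$ so small that $y_*<\frac12$. For each choice of sign, place masses $p_l$ at the points $y_l=y_*\pm q^{-l}$, $l\in\mathbb Z$, where
$$p_0=1,\qquad p_{l-1}=y_{l-1}^2\,p_l .$$
These masses are well defined because $y_l\ne0$ for $l\ge0$. They decay at least geometrically as $l\to-\infty$ and faster than any geometric sequence as $l\to+\infty$, uniformly for small $d$.

Normalization gives two probability measures $\mu^\pm$ with infinite support, whose moments are finite and continuous in $d$. Since $f(y_l)=y_{l-1}$, both satisfy the linear equation
$$\mu=y^2\,f_*\mu, \tag{3.13}$$
where $f_*\mu$ is the image of $\mu$ under $f$. At $d=0$ their means have opposite signs. So for small $d$, some convex combination $\mu$ has mean zero, and it also satisfies (3.13).

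Let $\mu_k$ be the image of $\mu$ under the $k$th iterate $f^k$, and let $\lambda_k=f^k(0)$ be its mean. By (3.13), $\mu_k$ is proportional to $(y-\lambda_k)^2\mu_{k+1}$. For any $K\ge1$, Lemma 2.1 with $\nu=\mu_K$ gives a matrix whose first $K$ R-steps have $b_k=q^kb_0$ and a constant ratio $x=h_k/b_k$.

In the first step, $r^2=\int y^2d\mu_1=1$ and $rc=d$, so $s^2=w$. Lemma 3.1(b) gives $q^{-2}=w^{-2}+wx^2$, and comparison with (3.12) shows that $x=1/\theta$. The mixed rule therefore selects all these R-steps, and $\kappa(\theta)\ge q>q_\theta$. $\square$

The matrices in Theorem 3.3(a) grow with $K$. For bounded order, the cost of a large $\theta$ is as follows.

**Corollary 3.1.** *Let $n\ge4$ and $\theta\ge34$. Let $H$ be the largest number of mixed steps needed to reach $b_k\le b_0/2$, over matrices of order at most $n$. Then*
$$\tfrac1{900}\min\{n\theta,\theta^2\}\le H\le1+\min\{126\,n\theta,\ 4\theta^2\}.$$

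**Proof.** An R-step does not increase $b$, and by Lemma 3.3 a W-step gives $\hat b\le h<b/\theta<b/2$. So all steps except possibly the last are R-steps. Each of them starts with $b_k>b_0/2$ and $h_k\ge b_k/\theta>b_0/(2\theta)$. Hence $H\le N(n,2\theta)+1$, and Theorem 3.1 applies.

For the lower bound, use the matrix in (3.6) with $L=\theta$. Throughout the range of $k$ given there, $\theta h_k>b_k>b_0/2$. $\square$

**Remark 3.2.** Theorem 3.3(b) and [12, Theorem 3.3(b)] together give a geometric factor independent of $T$ for every $\theta>0$. At $\theta=\theta_0$ the exact factor is about $0.736$. Lemma 3.3 also shows that $b_k$ decreases monotonically for $\theta\ge1/\sqrt3\approx0.577$, whereas the numerical threshold given in [12] is $0.675$.

**Remark 3.3.** The inequality $\hat V\le q_\theta V$ holds at every R-step as soon as $\theta\ge1/\sqrt2$. By parts (a) and (c), the Jiang–Zhang value $1/\sqrt2$ is therefore exactly the point below which unbroken runs of R-steps can be slower than $q_\theta$. For $1/\sqrt2\le\theta<\theta_0$, our estimate for the W-steps is too weak to decide whether $\kappa(\theta)=q_\theta$.

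## Appendix A. Two elementary computations

*Length of a monotone path.* Let $z_i,\dots,z_j$ be unit vectors in $\mathbb R^p$ with positive entries. Suppose that, for each $k$, the ratio $z_{k+1,l}/z_{k,l}$ is nonincreasing in $l$. Then
$$\sum_{k=i}^{j-1}\|z_{k+1}-z_k\|\le(p-1)\frac\pi2. \tag{A.1}$$

This is trivial for $p=1$. For $p>1$, write $z_k=(\cos\varphi_k,\ \sin\varphi_k\,\tilde z_k)$, where $0<\varphi_k<\pi/2$ and $\tilde z_k$ is a unit vector in $\mathbb R^{p-1}$. The hypothesis makes $\tan\varphi_k$ nonincreasing in $k$, and the vectors $\tilde z_k$ inherit the hypothesis. Since
$$\|z_{k+1}-z_k\|\le\varphi_k-\varphi_{k+1}+\|\tilde z_{k+1}-\tilde z_k\|,$$
induction on $p$ proves (A.1).

*Verification of (3.11).* The product rule in (3.10) holds by inspection. For the sum rule, the product formulas for hyperbolic functions give
$$[l-k]\,[l-k+m]-\sinh l\eta\,\sinh(m-l)\eta=[2l-k]\,[m-k]. \tag{A.2}$$
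Applying (A.2) at $l$ and at $l-1$, we obtain
$$F_l^{(k)}-E_l^{(k+1)}=\frac{[m-k]}{[2l-k-1]}=F_l^{(k+1)}-E_{l-1}^{(k)},$$
which is the sum rule.
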